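\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\cL}{\mathcal{L}}

\title{Quadratic Memory Is Necessary for Online Learning\\ of Unstable Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ran-Milo, Assos and Hazan recently showed that bounded trajectories of an unknown linear dynamical system with instability complexity $k$ can be predicted with $\widetilde O(k)$ learnable parameters. We ask whether the whole predictor can fit in $\widetilde O(k)$ bits, and prove that it cannot. There are noiseless single-input, single-output systems with $k$ exploding modes on which every algorithm with at most $ck^2$ bits of memory improves on the zero prediction by only an exponentially small fraction, at every round after the first $O(k^2)$. The algorithm may be nonlinear, randomized and computationally unbounded. The bound is nearly attained: a polynomial-time predictor with $O((k+\log T)^2\log k)$ bits has cumulative loss $O((k+\log T)\log k)$ over $T$ rounds. If the rapidly decaying modes are confined to a fixed radius close to one, the optimal memory is $\Theta(k^2+\log^2T)$. The quadratic cost is due to learning: a predictor designed for a known system needs only $\widetilde O(k)$ bits.
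\end{abstract}

\section{Introduction}

A basic aim in learning dynamical systems is to predict a high-dimensional plant with resources that depend only on its difficult part. Ran-Milo, Assos and Hazan \cite{RAH} measure that part by the \emph{instability complexity} $k$. It counts the modes of a linear dynamical system (LDS) that are non-semisimple, or are neither stable and real nor rapidly decaying. When the inputs keep the outputs bounded, their algorithm has cumulative squared loss $O(k^2\log^3k\log^3T)$ with $k\cdot\mathrm{polylog}(k,T)$ learnable parameters, whatever the hidden dimension. They also prove that a predictor built from fixed filters with bounded coefficients needs $k$ filters.

Their stated goal is a small memory footprint, and a parameter count does not settle that question. The coefficients can be exponentially large in $k$, and, as they point out, the learner also stores covariance matrices and the observation history. These costs might be artifacts of the autoregressive parametrization and of second-order updates. A better-conditioned representation, a sketch or a nonlinear recurrence might bring the total down to $\widetilde O(k)$ bits.

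We rule out every such improvement (Theorem~\ref{thm:lower}). For each fixed $R>1$ we construct systems with a normal state matrix of norm at most $R$, exactly $k$ exploding modes, and all other modes bounded away from the unit circle. With $ck^2$ bits, no algorithm predicts them noticeably better than the constant zero, however long it observes them. The reason is that an input which controls an exploding system announces future outputs in its low-order digits. In our systems, reading those digits requires subtracting an unknown convolution to $\Theta(k)$ digits of accuracy.

We also give a nearly matching algorithm (Theorem~\ref{thm:upper}), whose loss is nearly linear in $k$. Together the two results show a threshold. Below order $k^2$ bits prediction is useless, and with order $k^2\log k$ bits the total loss is $O(k\log k)$ over $2^k$ rounds. A known system can be predicted with $\widetilde O(k)$ bits (Proposition~\ref{prop:known}), so the cost of tracking the state does not explain the lower bound.

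\section{Related Work}

\textbf{Compact prediction of linear systems.}
Spectral filtering \cite{HSZ} removes the dependence on the hidden dimension for symmetric stable systems. The closest work to ours, \cite{RAH}, adds $k$ arbitrary modes. Its lower bound is linear in $k$ and applies to fixed linear filters. We know of no earlier superlinear memory bound in that setting. Marsden and Hazan \cite{MH1,MH2} use Chebyshev polynomials to obtain short autoregressive representations of marginally stable systems, and \cite{MH2} learns them by a second-order method. Our upper bound combines their representation with the Cayley--Hamilton step of \cite{RAH}. It also uses the shift structure behind fast least squares \cite{LMF} and a standard determinant count \cite[Ch.~19]{LS}.

\textbf{Resource bounds for dynamical systems.}
Data-rate theorems \cite{NE} determine the communication needed to stabilize a known plant, which is linear in the number of exploding modes of a given modulus. Ziemann, Matni and Pappas \cite{ZMP} prove a parameter lower bound that is quadratic in the multiplicities of the unstable eigenvalues. It concerns linear predictors of a fully observed, noisy, diverging state, so the observation dimension grows with the number of modes. Our observations are scalar, exact and bounded. Andersson and Yehudayoff \cite{AY} study the space needed for exact convolution with a known filter by continuous operations. The $\log^2T$ term in our bounds is an online form of the metric entropy of exponentially stable systems \cite{Z,HGB}.

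\textbf{Learning with bounded memory.}
Quadratic memory bounds are known for parity learning \cite{Raz} and for linear regression \cite{DKS,SSV,OAI}. They limit the number of samples, and they use independent or freely chosen regressors. Here time is unlimited and consecutive regressors differ by a shift. Our proof borrows three ideas. A secret longer than the memory can generate pseudorandomness \cite{NZ}. Different parts of a Fourier expansion can be bounded at different cuts of a computation \cite{FK}. Random projections can be analyzed by a Fourier second moment, as in \cite{Kau}. The main new ingredient is a concave envelope that assigns a suitable cut to each high frequency.

\section{Problem Setup}

\paragraph{Linear dynamical system.}
Inputs and outputs are scalars related by
\[
x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t,\qquad x_0=0 .
\]
All signals vanish for $t\le0$. We fix $R>1$ throughout. Implicit constants, and the meaning of ``large $k$'', depend only on $R$. Unmarked vector and matrix norms are Euclidean and operator norms, and unmarked logarithms are natural. We identify a polynomial with its coefficient vector.

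\paragraph{Instability complexity and controlled inputs.}
We use the block decomposition of \cite{RAH}, with the cutoff for rapid decay as a parameter.

\begin{definition}[Instances]
Let $0<\rho\le1-1/\log(k+2)$ and $\tau:=1/(1-\rho)$. An instance of $\cL(k,\rho)$ is a system and an input sequence such that $|u_t|,|y_t|\le1$ for all $t$, $\|B\|\|C\|\le R$, and $A=\operatorname{diag}(A_{\rm hard},A_{\rm st},A_{\rm fast})$, where
\begin{itemize}
\item $A_{\rm hard}$ has dimension at most $k$ and norm at most $R$;
\item $A_{\rm st}$ is diagonal with entries in $(-1,1)$;
\item $A_{\rm fast}$ is normal with norm at most $\rho$.
\end{itemize}
\end{definition}

The last two blocks may have any dimension. These systems have instability complexity at most $k$, and the cutoff used in \cite{RAH} is $\tau=\log(k+2)$.

\paragraph{Prediction goal.}
The cumulative loss is $\sum_{t\le T}(\pred_t-y_t)^2$. Memory means everything carried from one round to the next.

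\begin{definition}[$S$-bit predictor]
An $S$-bit predictor has states $M_t\in\{0,1\}^S$. Its prediction $\pred_t$ is a function of $(t,M_{t-1},u_t)$, and $M_t$ is a function of $(t,M_{t-1},u_t,y_t)$. These are arbitrary Borel functions of exact real arguments. They may depend on $k,\rho,T$ and a random seed, but not on the instance.
\end{definition}

Let $S^\star(k,\rho,T)$ be the least $S$ for which some $S$-bit predictor has expected cumulative loss at most $\sqrt T$ on every instance of $\cL(k,\rho)$.

\section{Algorithm and Main Result}

\begin{theorem}[Memory complexity]\label{thm:main}
There is $\rho_0\in[1/2,1)$, depending only on $R$, such that for all large $k$, all $\rho_0\le\rho\le1-1/\log(k+2)$ and all $T\ge k^3$,
\[
\Omega\bigl(k^2+\tau\log^2T\bigr)\;\le\;S^\star(k,\rho,T)\;\le\;O\bigl(\tau k^2+\tau\log^2T\bigr).
\]
\end{theorem}

For fixed $\rho$ the bounds agree up to a constant. For the cutoff of \cite{RAH} they differ by at most $O(\log k)$, and they agree once $T\ge2^k$. The upper bound follows from Theorem~\ref{thm:upper}. The two terms of the lower bound follow from Theorem~\ref{thm:lower} and Proposition~\ref{prop:horizon}.

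\subsection{The Predictor Class}

Put $b:=k+\lceil\log_2T\rceil$ and $z_t:=(u_t,y_{t-1})^\top$. We use only lagged observations as features, because their covariance matrix has a short description.

\begin{lemma}\label{lem:arx}
There are an integer $n=O(\tau b)$ and a power of two $U=2^{O(b)}$, depending only on $k,\rho,T,R$, with the following property. Every system in $\cL(k,\rho)$ has a vector $\vartheta\in\R^{2n}$ with $\|\vartheta\|_1\le U$ such that, for all inputs bounded by one,
\[
|y_t-\langle\vartheta,a_t\rangle|\le4^{-b}\quad(t\le T),\qquad a_t:=(z_t,\dots,z_{t-n+1}).
\]
\end{lemma}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:upper})]
Multiply the characteristic polynomial of $A_{\rm hard}$ by a monic Chebyshev polynomial and a monomial. The product is tiny on all three blocks. The monomial adds to the degree but not to the size of the coefficients.
\end{proof}

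\subsection{The Algorithm}

A bar denotes rounding toward zero to a multiple of $\omega:=4^{-b}/U$. Define
\[
V_t:=\omega^2I+\sum_{s\le t}\bar a_s\bar a_s^\top,\qquad
\Sigma_j:=\sum_{s\le t}\bar z_s\bar z_{s-j}^\top\in\R^{2\times2}.
\]
For $0\le i\le j<n$, block $(i,j)$ of the symmetric matrix $V_t-\omega^2I$ equals
\begin{equation}\label{eq:shift}
\Sigma_{j-i}-\sum_{l=0}^{i-1}\bar z_{t-l}\bar z_{t-l-j+i}^\top .
\end{equation}
Thus $V_t$ is determined by $\Sigma_0,\dots,\Sigma_{n-1}$ and $\bar a_t$.

\begin{algorithm}[H]
\caption{Least squares from rounded autocorrelations}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Stored, initially zero:} the latest $\bar a_t$ and $\bar y_t$, the matrices $\Sigma_0,\dots,\Sigma_{n-1}$, and $f\in\R^{2n}$.
\For{$t=1,\dots,T$}
\State Rebuild $V_{t-1}$ from \eqref{eq:shift}. Read $u_t$ and form $\bar a_t$.
\State Predict $\bar a_t^\top V_{t-1}^{-1}f$, clipped to $[-1,1]$.
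\State Read $y_t$. Add $\bar y_t\bar a_t$ to $f$, and add $\bar z_t\bar z_{t-j}^\top$ to each $\Sigma_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is an $O(\tau b^2)$-bit predictor that takes $\mathrm{poly}(b)$ time per round. Its cumulative loss on $\cL(k,\rho)$ is $O(\tau b)$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:upper})]
The state consists of $O(n)$ numbers of $O(b)$ bits. A noticeable error multiplies $\det V_t$ by at least $2^b$, and the determinant grows by at most $2^{O(nb)}$ in total.
\end{proof}

\subsection{Extension to Known Systems}

\begin{proposition}\label{prop:known}
If the predictor's functions may depend on $(A,B,C)$, then $O(\tau b\log(2kT))=\widetilde O(k)$ bits suffice for cumulative loss at most $1$ on $\cL(k,\rho)$.
\end{proposition}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:upper})]
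The terms of $\langle\vartheta,a_t\rangle$ can be huge, but their sum is bounded. It is therefore enough to keep partial sums modulo $4$, a device familiar from modulo analog-to-digital conversion \cite{OTHSW}.
\end{proof}

\section{Lower Bounds}

\subsection{Subquadratic memory is no better than predicting zero}

\begin{theorem}\label{thm:lower}
There are $c>0$ and $\rho_0\in[1/2,1)$, depending only on $R$, such that for every large $k$ there are an integer $N=O(k^2)$ and a distribution on instances of $\cL(k,\rho_0)$ with the following properties.
\begin{enumerate}
\item The system is observable, $A$ is normal of dimension $N+k$, and $\|B\|\|C\|\le1$. Exactly $k$ eigenvalues have modulus in $(1,R]$, and the others have modulus at most $\rho_0$.
\item With $\kappa:=1/(16R)$, the outputs $y_t$, $t\ge k$, are independent and uniform on $[-\kappa/2,\kappa/2]$.
\item Every predictor with $S\le ck^2$ bits satisfies
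\[
\E(\pred_t-y_t)^2\;\ge\;(1-e^{-ck})\,\E y_t^2\qquad\text{for every }t\ge N .
\]
\end{enumerate}
In particular, for $T\ge2N$ every such predictor has expected cumulative loss $\Omega(T)$ on some instance.
\end{theorem}

It helps to see first why the usual reduction from one-way communication is inadequate. Let $G(z)=C(I-zA)^{-1}B$ and fix a small constant $z>0$. Comparing generating functions gives
\[
y_t=z^{-t}\Bigl(G(z)\sum_{s\le t}u_sz^s-\sum_{s<t}y_sz^s\Bigr)+O(z).
\]
So $O(W)$ digits of the single number $G(z)$ suffice to predict $W$ rounds from rest, and one more number accounts for a nonzero state. A short message thus carries the receiver through a short window. In a long window, a receiver with unlimited memory learns the system unaided. We therefore use the memory bound at many different times.

\begin{proof}[Proof sketch (full proof in Appendices~\ref{app:poly}--\ref{app:lower})]
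Let $v_t$ be independent uniform variables. Up to terms of very long lag, our trajectories are
\[
u_t=\delta v_t-v_{t-k}+\sum_j\theta_jv_{t-k-j},\qquad y_t=\kappa v_{t-k+1},
\]
where $\delta\approx R^{-k}$ and $\theta$ is random. The only trace of $y_t$ in the available data is the term $\delta v_{t-k+1}$ in $u_{t-k+1}$. We show that the predictor barely notices a smoothing of its inputs that erases this term.

Let $\lambda_i$ be the Fourier variable dual to $u_{t-i}$. We remove the frequencies above the envelope $|\lambda_i|\approx e^{h+Q(i+k)}$, where $Q(s)=\alpha(s+\sqrt{ks})$, and lower $h$ from infinity to zero one coordinate at a time. The frequencies removed in one step touch the envelope at a known index $i$.

For that step we cut the computation $2(i+k)$ rounds before time $t$, at a cost of a factor $2^S$. We then resample the first $D$ variables after the cut. The second moment vanishes unless the difference of the two samples, viewed as a polynomial, nearly annihilates $\lambda$ under convolution. A sequence that touches our strictly concave envelope from below satisfies no approximate recurrence of order $D$, for a suitable $D=\Theta(k)$. Hence all $D$ differences must be $e^{-\Omega(k)}$. This has probability $e^{-\Omega(k^2)}$, which outweighs $2^S$.
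\end{proof}

\subsection{Dependence on the horizon}

\begin{proposition}\label{prop:horizon}
For large $k$, $T\ge k^3$ and $1/2\le\rho\le1-1/\log(k+2)$, we have $S^\star(k,\rho,T)=\Omega(\tau\log^2T)$.
\end{proposition}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:horizon})]
Repeated impulses test $\Theta(\tau\log T)$ coefficients of the fast block, each to $\Theta(\log T)$ digits.
\end{proof}

\section{Limitations and Future Work}

For the cutoff of \cite{RAH} and $T$ polynomial in $k$, we do not decide between $k^2$ and $k^2\log k$. Our constants are far from optimized, so Theorem~\ref{thm:lower} says nothing about small $k$. Scratch space within a round is free in our model. This strengthens the lower bounds, but Algorithm~\ref{alg} uses such space to solve its linear system. We also leave open the dependence on the input and output dimensions, and whether stabilizing an unknown plant requires as much memory as predicting it.

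\section{Conclusion}

Instability complexity controls the memory needed for online prediction, independently of the hidden dimension. Measured in bits, the dependence is quadratic. The $\widetilde O(k)$ parameter count of \cite{RAH} therefore cannot be turned into an $\widetilde O(k)$-bit learner by any change of algorithm. At $\widetilde O(k^2)$ bits, polynomial time and nearly linear loss are available together.

\appendix

\section{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:arx}]
Pad $A_{\rm hard}$ with zeros to dimension $k$, and let $\chi$ be its characteristic polynomial. Let $\mathcal T_m$ be the monic Chebyshev polynomial of degree $m$. Its roots lie in $[-1,1]$, and $|\mathcal T_m|\le2^{1-m}$ on that interval. Set $\ell=\lceil2m\tau\rceil$, $n=k+m+\ell$ and
\[
p(z)=\chi(z)\mathcal T_m(z)z^\ell=\sum_{i=0}^np_iz^{n-i}.
\]
Then $p_0=1$, $p_i=0$ for $i>k+m$, and $\|p\|_1\le(1+R)^k2^m$. Unrolling the dynamics from time $t-n$ gives
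\[
\sum_{i=0}^np_iy_{t-i}=Cp(A)x_{t-n}+\sum_{j<n}q_ju_{t-j},\qquad q_j:=C\Bigl(\sum_{i\le j}p_iA^{j-i}\Bigr)B .
\]
On the three blocks we have
\[
p(A_{\rm hard})=0,\qquad\|p(A_{\rm st})\|\le(1+R)^k2^{1-m},\qquad\|p(A_{\rm fast})\|\le(1+R)^k2^m\rho^\ell\le(1+R)^k2^{-m}.
\]
The state of the last two blocks has norm at most $T\|B\|$. Hence $|Cp(A)x_{t-n}|\le RT(1+R)^k2^{1-m}$, which is at most $4^{-b}$ for a suitable $m=O(b)$.

For $j\ge k+m$, the polynomial in $A$ defining $q_j$ is a multiple of $\chi$, so it vanishes on the hard block. The other blocks are contractions. Therefore $|q_j|\le R^{k+m+1}\|p\|_1=2^{O(b)}$ for every $j$. Take $\vartheta$ to have entries $q_0,-p_1,q_1,-p_2,\dots,q_{n-1},-p_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The state consists of $O(n)$ multiples of $\omega^2$, each of modulus at most $T$. It occupies $O(nb)$ bits. The prediction is computed by exact rational linear algebra in $\mathrm{poly}(b)$ time.

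By Lemma~\ref{lem:arx} and the choice of $\omega$, we have $|y_t-\langle\vartheta,\bar a_t\rangle|\le2\cdot4^{-b}$. The residuals $d_t:=\bar y_t-\langle\vartheta,\bar a_t\rangle$ satisfy $|d_t|\le3\cdot4^{-b}$. At round $t$, write $V=V_{t-1}$ and $\widehat\vartheta=V^{-1}f$. Then
\[
V(\widehat\vartheta-\vartheta)=-\omega^2\vartheta+\sum_{s<t}d_s\bar a_s .
\]
Since $V$ dominates both $\omega^2I$ and $\sum_{s<t}\bar a_s\bar a_s^\top$,
\[
\|V^{1/2}(\widehat\vartheta-\vartheta)\|\le\omega U+3\sqrt T\,4^{-b}\le4\cdot2^{-3b/2}.
\]
If $\bar a_t^\top V^{-1}\bar a_t\le2^b$, Cauchy--Schwarz gives $|\pred_t-y_t|\le6\cdot2^{-b}$. These rounds contribute $O(1)$ in total. Every other round costs at most $4$ and has $\det V_t>2^b\det V_{t-1}$. By the arithmetic--geometric mean inequality,
\[
\det V_T/\det V_0\le(1+T/\omega^2)^{2n}=2^{O(nb)} .
\]
So there are $O(n)$ such rounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
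Keep one register in $\frac1{nT}\mathbb Z/4\mathbb Z$ for each of the next $n$ rounds. After round $s$, for each $s<t\le s+n$, round the contribution of $(u_s,y_s)$ to $\langle\vartheta,a_t\rangle$ to the nearest grid point and add it to the register for round $t$. At round $t$, add the contribution of $u_t$ and output the representative in $[-2,2)$.

The result is congruent modulo $4$ to a number within $1/(2T)+4^{-b}<1/T$ of $y_t\in[-1,1]$, so it equals that number. The total loss is at most $1$, and the registers use $n\lceil\log_2(4nT)\rceil$ bits.
\end{proof}

\section{Three estimates on polynomials and recurrences}\label{app:poly}

For the rest of the paper, set
\[
\alpha:=\frac{\min\{1,\log R\}}8,\qquad c_1:=\frac{\alpha}{600\log(3600/\alpha)},\qquad Q(s):=\alpha\bigl(s+\sqrt{ks}\bigr).
\]
Sequences vanish at negative indices, and $(a*q)_j=\sum_lq_la_{j-l}$. We start with a standard minimum-modulus estimate.

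\begin{lemma}\label{lem:circle}
Let $\deg q\le D$, and let $I\subset(0,1]$ be a closed interval of length $\ell$. For some $\varrho\in I$,
\[
\min_{|z|=\varrho}|q(z)|\ge(\ell/12)^D\|q\|_1 .
\]
\end{lemma}

\begin{proof}
Write $q(z)=a\prod_\zeta(z-\zeta)$, so that $\|q\|_1\le|a|\prod_\zeta(1+|\zeta|)$. On $|z|=\varrho\le1$, the ratio $|z-\zeta|/(1+|\zeta|)$ is at least $1/3$ if $|\zeta|\ge2$, and at least $\bigl|\varrho-|\zeta|\bigr|/3$ otherwise. By Chebyshev's theorem, a monic real polynomial of degree $m$ has modulus at least $(\ell/4)^m$ somewhere on $I$. Apply this to $\varrho\mapsto\prod_{|\zeta|<2}(\varrho-|\zeta|)$.
\end{proof}

The next lemma, in the spirit of Tur\'an's power-sum inequalities, says that a sequence touching the envelope satisfies no short approximate recurrence.

\begin{lemma}\label{lem:peak}
Let $k$ be large, let $s\ge k$ be an integer, and put $D=\lfloor c_1k\rfloor$. Suppose that $|a_s|\ge e^{Q(s)}$ and that $|a_j|\le k^3e^{Q(j)}$ for $0\le j\le3s/2$. If $\deg q<D$ and $|(a*q)_j|\le e^{\alpha s/5}$ for all $j\le3s/2$, then $\|q\|_1\le e^{-\alpha s/4}$.
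\end{lemma}

\begin{proof}
Put $\Gamma=\alpha\sqrt{ks}/150$. For $|j-s|\ge s/4$,
\begin{equation}\label{eq:concave}
Q(s)+Q'(s)(j-s)-Q(j)=\frac{\alpha\sqrt k\,(\sqrt j-\sqrt s)^2}{2\sqrt s}\ge\Gamma .
\end{equation}

\emph{Choosing a circle.}
Every $\beta\in[Q'(s),Q'(s)+\Gamma/s]$ satisfies $\beta\le Q(s)/s\le2\alpha\le1/4$. The corresponding radii $e^{-\beta}$ therefore fill an interval of length at least $\Gamma/(2s)$. With $x=\sqrt{s/k}\ge1$,
\[
D\log\frac{24s}\Gamma\le c_1k\log\frac{3600x}\alpha\le c_1kx\log\frac{3600}\alpha=\frac\Gamma4 .
\]
By Lemma~\ref{lem:circle}, we may fix such a $\beta$ with $|q(z)|\ge e^{-\Gamma/4}\|q\|_1$ on $|z|=e^{-\beta}$.

\emph{Truncating the sequence.}
Let $I=[s/2,3s/2]\cap\mathbb Z$ and $p(z)=\sum_{j\in I}a_jz^j$. Cauchy's estimate for the coefficient $a_s$ gives
\begin{equation}\label{eq:below}
\max_{|z|=e^{-\beta}}|p(z)q(z)|\ge\|q\|_1\,e^{Q(s)-\beta s-\Gamma/4}.
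\end{equation}
If $\{j-D+1,\dots,j\}\subset I$, the $j$th coefficient of $pq$ is $(a*q)_j$. The remaining coefficients involve only the $a_i$ with $i$ among the first $D$ or last $D$ elements of $I$. These indices satisfy $s/4\le|i-s|\le s/2$, so \eqref{eq:concave} gives
\[
Q(i)-\beta i\le Q(s)-\beta s-\Gamma/2 .
\]
Hence, on the same circle,
\begin{equation}\label{eq:above}
|p(z)q(z)|\le2s\,e^{\alpha s/5-\beta s/2}+2Dk^3\|q\|_1\,e^{Q(s)-\beta s-\Gamma/2}.
\end{equation}
Since $\Gamma\ge\alpha k/150$, the last term is at most half of the right side of \eqref{eq:below} for large $k$. Compare \eqref{eq:below} with \eqref{eq:above}, using $\beta s\le Q(s)$, $Q(s)\ge\alpha s$ and $\Gamma\le\alpha s/150$:
\[
\|q\|_1\le4s\,e^{\Gamma/4+\alpha s/5+\beta s/2-Q(s)}\le4s\,e^{\alpha s(1/600+1/5-1/2)}\le e^{-\alpha s/4}.\qedhere
\]
\end{proof}

A random sequence also satisfies no approximate recurrence.

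\begin{lemma}\label{lem:excite}
There are positive integers $g,W_0$, depending only on $\alpha$, with the following property. Let $W\ge W_0$ and $0<\eta\le e^{-\alpha W/40}$, and let $\xi_0,\dots,\xi_{gW-1}$ be independent and uniform on $[-\frac12,\frac12]$. With probability at least $1-\eta$,
\[
\max_{0\le j\le(g-1)W}\Bigl|\sum_{i=0}^{W-1}\mu_i\xi_{i+j}\Bigr|\ge\eta\|\mu\|_\infty\qquad\text{for all }\mu\in\R^W .
\]
\end{lemma}

\begin{proof}
Let $g=3m$ and $d=\lceil6W/m\rceil$. Since $x\log(66/x)\to0$ as $x\to0$, we can choose $m$ and then $W_0$ so that, for $W\ge W_0$,
\[
d\le W,\qquad8W(66W/d)^d\le e^{\alpha W/80}\le\eta^{-1/2}.
\]
In particular, $3W\le1/\eta$.

Fix $\mu$ with $\|\mu\|_\infty=1$. For $\varrho\in[1-d/(2W),1]$, Cauchy's estimate gives $\max_{|z|=\varrho}|\mu(z)|\ge\varrho^W\ge e^{-d}$. Lemma~\ref{lem:circle} and $24e<66$ then yield
\begin{equation}\label{eq:product}
\|\mu*q\|_1\ge\bigl(d/(66W)\bigr)^d\|q\|_1\qquad\text{whenever }\deg q<d .
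\end{equation}

Split the sequence into $m$ blocks of length $3W$. Call a block \emph{bad} if $|\sum_i\mu_i\xi_{i+j}|\le2\eta$ for every window contained in it. Fix all entries of a block except those at positions $W,\dots,W+d-1$. Suppose two values of these $d$ entries both make the block bad. Their difference, read in reverse order, is a polynomial $q$ with $\|\mu*q\|_\infty\le4\eta$. Thus $\|\mu*q\|_1\le8W\eta$, and \eqref{eq:product} gives $\|q\|_1\le\sqrt\eta$. The bad values therefore lie in a cube of side $\sqrt\eta$. A block is bad with probability at most $\eta^{d/2}$, and all $m$ blocks are bad with probability at most $\eta^{3W}$.

The unit sphere of $\ell_\infty^W$ has an $(\eta/W)$-net of size at most $(3W/\eta)^W\le\eta^{-2W}$. If the conclusion fails, every block is bad for some point of the net. A union bound gives failure probability at most $\eta^W\le\eta$.
\end{proof}

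\section{The hard instances}\label{app:hard}

With $g$ from Lemma~\ref{lem:excite}, set
\[
\gamma=\frac\alpha{40(g+1)},\quad\rho_0=e^{-\gamma/2},\quad L=\Bigl\lceil\frac{2k^2}\alpha\Bigr\rceil,\quad N=3(g+1)L+k,\quad\delta=eR^{-k}.
\]
For $0\le j\le N-k$, draw $\theta_j$ independently and uniformly from $[-b_j,b_j]$, where $b_j=e^{-\gamma(k+j)}/(100N)$. Define
\[
P_\theta(z)=(\delta-z^k)(1-e^{-\gamma N}z^N)+\Pi(z),\qquad\Pi(z)=\sum_{j=0}^{N-k}\theta_jz^{k+j}.
\]

\begin{lemma}\label{lem:realize}
For large $k$ and every such $\theta$, there is a real system satisfying item 1 of Theorem~\ref{thm:lower} with $C(I-zA)^{-1}B=\kappa z^{k-1}/P_\theta(z)$.
\end{lemma}

\begin{proof}
We first locate the zeros of a perturbed binomial. Let $F(w)=1-w^m+\psi(w)$, where $\psi$ is analytic and $|\psi|\le1/8$ on the annulus $|\log|w||\le1/m$. We claim that $F$ has $m$ distinct zeros with $|\log|w||<1/(2m)$, and that $|wF'(w)|\ge m/3$ at each.

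Substitute $w=w_0e^{s/m}$ with $w_0^m=1$. On $|s|=1/2$ we have $|1-e^s|\ge2-\sqrt e>1/8$, so Rouch\'e's theorem gives a zero with $|s|<1/2$. By Cauchy's estimate, the derivative in $s$ there has modulus at least $e^{-1/2}-1/4>1/3$. Different $w_0$ give disjoint regions, which proves the claim.

\emph{Inner zeros.}
Apply the claim with $m=k$ and $w=\delta^{-1/k}z$ to $P_\theta/[\delta(1-e^{-\gamma N}z^N)]$. On the annulus, $|z|<1$, $|1-e^{-\gamma N}z^N|\ge1/2$ and $|\Pi|\le e\delta/100$. We obtain $k$ zeros with
\[
R^{-k}<|z|^k<\sqrt e\,\delta<1,\qquad|zP_\theta'(z)|\ge\delta k/6 .
\]

\emph{Outer zeros.}
Apply it with $m=N$ and $w=e^{-\gamma}z$ to $P_\theta/(\delta-z^k)$. On this annulus, $|z|\ge1$, $|\delta-z^k|\ge|z|^k/2$ and $|\Pi|\le e/100$. We obtain $N$ zeros with
\[
|z|\ge1/\rho_0,\qquad|zP_\theta'(z)|\ge|z|^kN/6 .
\]

\emph{Realization.}
These are all $N+k$ zeros $z_i$ of $P_\theta$, so
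\[
\frac{\kappa z^{k-1}}{P_\theta(z)}=\sum_i\frac{d_i}{1-z/z_i},\qquad d_i=-\frac{\kappa z_i^{k-1}}{z_iP_\theta'(z_i)}\ne0 .
\]
An inner zero has $|d_i|\le10\kappa R/k$, and an outer zero has $|d_i|\le6\kappa/N$. Thus $\sum_i|d_i|\le16\kappa R=1$.

Take the diagonal realization with eigenvalues $1/z_i$, input weights $|d_i|^{1/2}$ and output weights $d_i/|d_i|^{1/2}$. It is normal and observable, and $\|B\|\|C\|=\sum_i|d_i|$. A unitary change of basis on each conjugate pair makes it real.
\end{proof}

Independently of $\theta$, let $v_1,v_2,\dots$ be independent and uniform on $[-\frac12,\frac12]$. Drive the system with $u=P_\theta*v$. Multiplying formal power series shows that the trajectory is
\begin{equation}\label{eq:traj}
u=P_\theta*v,\qquad y_t=\kappa v_{t-k+1}.
\end{equation}
For large $k$ we have $\|P_\theta\|_1\le2$, so $|u_t|,|y_t|\le1$. We also have $\rho_0\le1-1/\log(k+2)$. The instance therefore lies in $\cL(k,\rho_0)$, and items 1 and 2 of Theorem~\ref{thm:lower} hold.

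\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It remains to prove item 3, with $c:=\alpha c_1/20$. Fix $t\ge N$ and a predictor with $S\le ck^2$ bits. By conditioning on its seed, we may assume it is deterministic. We may also clip its predictions to $[-1,1]$, which cannot increase the loss.

Write $w=v_{t-k+1}$, so that $y_t=\kappa w$, and write $\xi_i=v_{t-k-i}$. The $\xi_i$ with $0\le i<3(g+1)L$ are independent and uniform. By \eqref{eq:traj},
\begin{equation}\label{eq:hankel}
u_{t-i}=(P_0*v)_{t-i}+(X\theta)_i,\qquad X_{ij}:=\xi_{i+j},
\end{equation}
where $P_0$ is $P_\theta$ at $\theta=0$. Neither $P_0*v$ nor $y$ depends on $\theta$.

For $r\in\R^{3L}$, let $\pred_t(r)$ be the prediction obtained when the predictor is shown $u_{t-i}+r_i$ in place of $u_{t-i}$, for $0\le i<3L$. The outputs shown to it are unchanged. For a finite signed measure $\nu$ on $\R^{3L}$, with total variation norm $\|\nu\|$, define
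\[
\phi(r)=\E[w\,\pred_t(r)],\qquad J(\nu)=\int\phi\,d\nu .
\]
We will show that $\phi(0)$ is exponentially small.

\begin{lemma}\label{lem:cont}
The function $\phi$ is bounded and continuous.
\end{lemma}

\begin{proof}
Clearly $|\phi|\le1/2$. Keep the first $3L$ rows of $X$. Their leading square minor is a nonzero polynomial in $\xi_0,\dots,\xi_{6L-2}$, so $X$ has full row rank almost surely. Given such a $v$, the law of $X\theta$ has a density, and so does its restriction to each event $\{M_{t-3L}=m\}$.

On that event, \eqref{eq:hankel} shows that $\pred_t(r)$ is a bounded function of $X\theta+r$. Its contribution to $\E[\pred_t(r)\mid v]$ is continuous in $r$, because translation is continuous in $L^1$. Sum over the finitely many $m$ and apply dominated convergence in $v$.
\end{proof}

Let $\mathcal F_a$ be the Fej\'er kernel, the probability density on $\R$ with Fourier transform $(1-|\lambda|/a)_+$. It is an approximate identity as $a\to\infty$.

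\subsection{One cut}

\begin{lemma}\label{lem:cut}
Let $2k\le W\le3L$ and $1\le D\le k$ be integers, and let $H\ge\alpha W/2$ and $\varepsilon>0$. Let $\nu=\bigotimes_{i<3L}\nu_i$ be a product of finite even signed measures on $\R$, and put
\[
\Lambda=\{\lambda\in\R^W:\widehat\nu_i(\lambda_i)\ne0\text{ for all }i<W\}.
\]
Suppose that for every $\lambda\in\Lambda$ and every real $q$ of degree less than $D$,
\begin{equation}\label{eq:hyp}
\max_{j<W-k}|(\lambda*q)_j|\le e^{H/5}\quad\Longrightarrow\quad\|q\|_\infty\le\varepsilon .
\end{equation}
Then, for large $k$,
\[
|J(\nu)|\le\|\nu\|\Bigl(O(N^2e^{-H/20})+2^S(2\varepsilon)^{D/2}\Bigr).
\]
\end{lemma}

\begin{proof}
Convolving each $\nu_i$ with $\mathcal F_a$ enlarges neither $\|\nu\|$ nor $\Lambda$. By Lemma~\ref{lem:cont}, it changes $J(\nu)$ by $o(1)$ as $a\to\infty$. We may thus assume that each $\nu_i$ has a density and that $\Lambda$ is bounded.

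Normalize so that $\|\nu_i\|=1$ for all $i$. Fix the coordinates $r_i$ with $i\ge W$. It suffices to bound the integral over the first $W$ coordinates uniformly in this choice. From now on $X$ has rows $0,\dots,W-1$. Put $\eta=e^{-H/20}$ and $\sigma=\eta^2$, and note that $\eta\le e^{-\alpha W/40}$.

\paragraph{Smoothing the prior.}
Let $\Delta_0,\dots,\Delta_{gW}$ be independent of each other and of $(\theta,v)$, with density proportional to $x^{-4}\sin^4(x/(4\sigma))$. Their characteristic functions vanish outside $[-1/\sigma,1/\sigma]$, and $\E|\Delta_j|=O(\sigma)$. Set $\Delta_j=0$ for $j>gW$. For $j\le gW$,
\[
b_j\ge\frac{e^{-\gamma(g+1)W}}{100N}\ge\frac\eta{100N}.
\]
The laws of $\theta$ and $\theta+\Delta$ are therefore within total variation distance $\sum_j\E|\Delta_j|/(2b_j)=O(N^2\eta)$. At this cost, replace $\theta$ by $\theta+\Delta$ in \eqref{eq:traj}. Those formulas define a data stream for every value of the parameter.

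\paragraph{Conditioning.}
Apply Lemma~\ref{lem:excite} to $\xi_W,\dots,\xi_{(g+1)W-1}$. At a further cost of $\eta$, we may restrict to the event
\begin{equation}\label{eq:far}
\max_{W\le j\le gW}|(X^\top\mu)_j|\ge\eta\|\mu\|_\infty\qquad\text{for all }\mu\in\R^W .
\end{equation}
Let $\zeta\in\R^D$ consist of the first $D$ variables after the cut:
\[
\zeta_l=v_{t-W+1+l}=\xi_{W-k-1-l},\qquad0\le l<D .
\]
Condition on $\theta$ and on all entries of $v$ outside $\zeta$. This fixes $w$ and the event \eqref{eq:far}. Only $\Delta$ and $\zeta$ remain random, and we write $X=X_\zeta$.

The state $M_{t-W}$ is now a function of $\Delta$ alone. On the event $\{M_{t-W}=m\}$, the prediction has the form $F_m(\zeta,X_\zeta\Delta+r)$, where $r\in\R^W$ and $|F_m|\le1$. Define
\[
G_m(\zeta,x)=\int F_m(\zeta,x+r)\prod_{i<W}\nu_i(dr_i),
\]
so that $|G_m|\le1$. By Cauchy--Schwarz, the conditional contribution to $J(\nu)$ has modulus at most
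\begin{equation}\label{eq:cs}
\sum_{m\in\{0,1\}^S}\E_\Delta\bigl|\E_\zeta G_m(\zeta,X_\zeta\Delta)\bigr|\le\sum_m\bigl(\E_{\zeta,\zeta'}I_m(\zeta,\zeta')\bigr)^{1/2},
\end{equation}
where $\zeta'$ is an independent copy of $\zeta$ and
\[
I_m(\zeta,\zeta')=\E_\Delta\bigl[G_m(\zeta,X_\zeta\Delta)\,G_m(\zeta',X_{\zeta'}\Delta)\bigr]\in[-1,1].
\]

\paragraph{Matching frequencies.}
We claim that $I_m(\zeta,\zeta')=0$ unless there are $\lambda,\lambda'\in\Lambda$ with
\begin{equation}\label{eq:match}
|(X_\zeta^\top\lambda-X_{\zeta'}^\top\lambda')_j|\le1/\sigma\qquad(0\le j\le gW).
\end{equation}
Suppose first that $F_m(\zeta,\cdot)$ and $F_m(\zeta',\cdot)$ have bounded support. Fourier inversion then writes $G_m(\zeta,x)$ as an absolutely convergent integral of the characters $e^{\mathrm i\langle\lambda,x\rangle}$ over $\lambda\in\Lambda$, and likewise for $\zeta'$. Conjugate the second factor, which is real. By Fubini's theorem, $I_m$ is an integral over $\Lambda\times\Lambda$ whose integrand contains the factor
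\[
\E_\Delta\exp\bigl(\mathrm i\langle X_\zeta^\top\lambda-X_{\zeta'}^\top\lambda',\Delta\rangle\bigr).
\]
This factor vanishes when \eqref{eq:match} fails. For general $F_m$, truncate to growing balls and use dominated convergence. This proves the claim.

\paragraph{A match forces the samples together.}
Assume \eqref{eq:match}. The columns $j\ge W$ of $X_\zeta$ and $X_{\zeta'}$ coincide, so \eqref{eq:far} gives $\|\lambda-\lambda'\|_\infty\le1/(\sigma\eta)$. For $0\le j<W-k$ it follows that
\[
\bigl|\bigl((X_\zeta-X_{\zeta'})^\top\lambda\bigr)_j\bigr|\le\frac1\sigma+\frac W{2\sigma\eta}\le We^{3H/20}\le e^{H/5}.
\]
The last step uses $W\le e^{\alpha W/40}$ for large $k$. With $q=\zeta-\zeta'$, the left side is exactly $|(\lambda*q)_{W-k-1-j}|$. Hypothesis \eqref{eq:hyp} gives $\|\zeta-\zeta'\|_\infty\le\varepsilon$, an event of probability at most $(2\varepsilon)^D$. Hence \eqref{eq:cs} is at most $2^S(2\varepsilon)^{D/2}$.
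\end{proof}

\subsection{Lowering the envelope}

Let $K=2L+1$, and consider the de la Vall\'ee Poussin kernel
\[
\mathcal V_a=\frac{K\mathcal F_{Ka}-\mathcal F_a}{K-1}.
\]
Its Fourier transform equals $1$ on $[-a,a]$ and vanishes outside $[-Ka,Ka]$. Moreover, $\|\mathcal V_a\|_{L^1}\le1+1/L$ and, by scaling, $\|\mathcal V_a'\|_{L^1}=O(Ka)$.

For an integer $h\ge0$, let $\nu^h$ be the product measure whose $i$th factor has density $\mathcal V_{\exp(h+Q(i+k))}$ for $i<L$, and is the unit mass at zero for $L\le i<3L$. Then $\|\nu^h\|\le e$, and Lemma~\ref{lem:cont} gives $J(\nu^h)\to\phi(0)$ as $h\to\infty$.

Changing one factor at a time, write
\[
\nu^{h+1}-\nu^h=\sum_{i<L}\nu^{h,i}.
\]
The $i$th factor of $\nu^{h,i}$ is the difference of the kernels at levels $h+1$ and $h$. Each other factor is taken from one of these two levels. Hence $\|\nu^{h,i}\|\le6$. Since $eK\le k^3$ for large $k$, the Fourier transform of $\nu^{h,i}$ is nonzero only where
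\begin{equation}\label{eq:touch}
|\lambda_i|\ge e^{h+Q(i+k)},\qquad|\lambda_j|\le k^3e^{h+Q(j+k)}\quad(j<L).
\end{equation}
We apply Lemma~\ref{lem:cut} to $\nu^{h,i}$ with
\[
s=i+k,\qquad W=2s\in[2k,3L],\qquad H=h+\alpha s .
\]

\paragraph{Terms with $H\ge k^2$.}
Take $D=1$. We have $i<W-k$ and $|\lambda_i|\ge e^H$, so \eqref{eq:hyp} holds with $\varepsilon=e^{-4H/5}$. Since $S\le H/5$, we get $2^S(2\varepsilon)^{1/2}\le2e^{-H/5}$. Thus
\[
|J(\nu^{h,i})|=O(N^2e^{-H/20}).
\]

\paragraph{Terms with $H<k^2$.}
Take $D=\lfloor c_1k\rfloor$. Here $s<k^2/\alpha$, so $3s/2<L$. Given $\lambda\in\Lambda$, put $a_j=e^{-h}\lambda_{j-k}$. By \eqref{eq:touch}, this sequence satisfies the envelope conditions of Lemma~\ref{lem:peak}. The premise of \eqref{eq:hyp} gives
\[
|(a*q)_j|\le e^{H/5-h}\le e^{\alpha s/5}\qquad(j<2s).
\]
Lemma~\ref{lem:peak} now shows that \eqref{eq:hyp} holds with $\varepsilon=e^{-\alpha k/4}$. For large $k$,
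\[
2^S(2\varepsilon)^{D/2}\le e^{ck^2-\alpha c_1k^2/9}\le e^{-ck^2}.
\]
Therefore $|J(\nu^{h,i})|=O(N^2e^{-H/20}+e^{-ck^2})$. There are at most $k^2L$ terms of this kind.

\medskip
Summing over all $h$ and $i$, and using $H\ge h+\alpha k$, we obtain
\begin{equation}\label{eq:hybrid}
|\phi(0)-J(\nu^0)|=O\bigl(N^2Le^{-\alpha k/20}+k^2Le^{-ck^2}\bigr).
\end{equation}

\subsection{The smoothed predictor cannot see the output}

The polynomial $P_\theta$ has constant term $\delta$ and no terms of degrees $1,\dots,k-1$. So $w$ enters $(u_1,\dots,u_t,y_1,\dots,y_{t-1})$ only through the term $\delta w$ in $u_{t-k+1}$. Changing $w$ has the same effect as translating $r_{k-1}$.

Fix $\theta$ and all other entries of $v$, and let $\Psi(w)=\int\pred_t(r)\,\nu^0(dr)$. The kernel in coordinate $k-1$ is $\mathcal V_a$ with $a=e^{Q(2k-1)}\le e^{4\alpha k}\le R^{k/2}$. Hence
\[
|\Psi(w)-\Psi(0)|\le e\,\delta|w|\,\|\mathcal V_a'\|_{L^1}=O(LR^{-k/2}).
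\]
Since $w$ has mean zero and is independent of the fixed variables, $|J(\nu^0)|=O(LR^{-k/2})$. Together with \eqref{eq:hybrid}, this gives $|\phi(0)|\le e^{-\alpha k/30}$ for large $k$. Finally, $\E y_t^2=\kappa^2/12$ and $c<\alpha/30$, so
\[
\E(\pred_t-y_t)^2\ge\E y_t^2-2\kappa|\phi(0)|\ge(1-e^{-ck})\,\E y_t^2 .
\]
No constant depends on $t$, and the theorem follows. \qed

\section{Proof of Proposition~\ref{prop:horizon}}\label{app:horizon}

Let $n=\lfloor\log T/(16\log(1/\rho))\rfloor$. Then $n=\Theta(\tau\log T)=O(\log^2T)$ and $\rho^{2n}\ge T^{-1/8}$. Let $A$ be $\rho$ times the cyclic shift on $\R^n$, let $B$ be the first basis vector, and let $C=\theta^\top/\sqrt n$, with $\theta$ uniform on $[-\frac12,\frac12]^n$.

Repeat the input episode $(1,0,\dots,0,-\rho^n)$ of length $n+1$. Each episode produces the outputs $\rho^j\theta_j/\sqrt n$ for $0\le j<n$, and then returns the state to zero. This is an instance of $\cL(k,\rho)$.

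Fix the seed of a predictor with $S\le n\log_2T/16$ bits, and let $M$ be its state at the start of an episode. With $\mathsf h$ denoting differential entropy, the chain rule gives
\[
\sum_{j<n}\mathsf h(\theta_j\mid\theta_0,\dots,\theta_{j-1},M)=-I(\theta;M)\ge-S\log2 .
\]
Some term $j$ is at least $-(S/n)\log2$. The Gaussian maximum-entropy bound then shows that every estimate of $\theta_j$ from $(\theta_0,\dots,\theta_{j-1},M)$ has mean squared error at least
\[
\frac{2^{-2S/n}}{2\pi e}\ge\frac{T^{-1/8}}{2\pi e}.
\]
The corresponding prediction is a function of these variables, so each episode has expected loss at least $T^{-1/4}/(2\pi en)$. The total expected loss is $\Omega(T^{3/4}/n^2)$, which exceeds $\sqrt T$ for large $T$. Thus $S^\star>n\log_2T/16=\Omega(\tau\log^2T)$. \qed

\end{document}
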